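\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}_n}
\newcommand{\AC}{AC^\alpha}
\newcommand{\CD}{{}^C\!D^\alpha}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\USet}{\mathbb{U}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Image}{\mathcal{I}}
\newcommand{\Res}{\mathcal{R}}

\begin{document}

\title{A Short Proof of the Reduction of Linear Fractional-Order\\
Control Problems to First-Order Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper concerns a Bolza problem with a fixed terminal time for a linear system with a Caputo derivative of order $\alpha\in(0,1)$.
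The coefficient matrix is bounded and measurable, the control set is compact, the control term and the costs are continuous, and the running cost does not involve the state.
Gomoyunov reduced this problem to a problem for a first-order system, for both open-loop and feedback controls.
We give a short self-contained proof of his three reduction theorems under the same assumptions.
One application of H\"older's inequality yields a continuous fundamental matrix and, with Fubini's theorem, the required facts about motions.
Feedback strategies that are optimal uniformly over a ball of initial states are obtained by switching among finitely many step controls, in place of the method of extremal shift.
This construction also works without the shift of the terminal time used in the original argument.
\end{abstract}

\section{Introduction}

We study the minimization of a terminal cost plus an integral control cost along the motions of a linear Caputo system on an interval $[t_0,\vartheta]$, under conditions (A.1)--(A.4) below.
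Gomoyunov \cite{G} assigned to each history of the system a vector, its informational image, which is the state that would be reached at time $\vartheta$ if the control term were switched off.
This vector obeys a first-order equation, whose right-hand side may be singular at $\vartheta$.
The main result of \cite{G} says that the first-order problem solves the fractional one, in three senses: exactly \cite[Theorem~2.1]{G}, approximately when the terminal time is shifted to $\vartheta-\eta$ \cite[Theorem~2.2]{G}, and in the class of positional strategies \cite[Theorem~3.1]{G}.
Our aim is to prove all three statements directly from the definitions.

The proofs in \cite{G} are brief, but they rest on three groups of imported results.
The first is the well-posedness of the system from initial and intermediate positions.
The second is the continuity of the fundamental matrix, together with the representation formula; in \cite{G2}, which builds on \cite{Bourdin}, continuity is obtained from regularity estimates for auxiliary singular integral operators, a Gronwall-type lemma, and a separate argument in each variable.
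The third is the existence of optimal positional strategies in the first-order problem, taken from the theory of differential games \cite{KK,KS}, where it is proved by extremal shift with respect to the value function.
Later feedback constructions, designed for nonlinear systems, use directional differentiability of the value functional under further assumptions \cite{G3}, or path-dependent Hamilton--Jacobi equations \cite{G4}.

We replace these ingredients as follows.
After a change of variable, a single H\"older estimate shows both that the operator defining the fundamental matrix preserves joint continuity and that it is a contraction.
Next, we describe a history by its initial value and its residual $\CD x-Ax$.
Continuing a history then amounts to extending the residual, so intermediate positions need no theory of their own.
Finally, our feedback follows whichever member of a finite list of step controls is currently cheapest.
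It can lose only on those sampling intervals in which a member of the list jumps, and the number of such intervals is bounded independently of the partition.
This argument needs no regularity of the value function and no bound on the right-hand side, so it covers the singular problem as well.
Apart from standard real analysis, no outside result is used.

Several of the ideas are borrowed.
The informational image, the cutting off of the forcing term, the truncation estimate, and the comparison of the two closed loops come from \cite{G}.
Bielecki's weighted norm and the verification of the Duhamel formula by Fubini's theorem are classical and appear in this setting in \cite{Bourdin,G2}.
H\"older's inequality is a usual tool for weakly singular kernels; see, e.g., \cite{HLY}, where a measurable resolvent is constructed as a series.
Following the best of several given policies is known in discrete time as policy switching \cite{CGC}, a relative of rollout \cite{BTW}, and patchy feedbacks \cite{AB,BP} are also assembled from piecewise constant open-loop controls.
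Our contribution is the short route that combines these ideas, in particular the continuity argument in Lemma~\ref{L:F} and the count of jumps in Lemma~\ref{L:switch}.
We do not recover the H\"older continuity of the fundamental matrix or the formula in terms of the values of a history, both proved in \cite{G2}, since the three theorems need neither.

Section~\ref{S:open} sets up the problem and treats open-loop controls.
Section~\ref{S:feedback} treats feedback controls and ends with an example.
All proofs are collected in the Appendix.

\section{Optimal Control Problem}\label{S:open}

\subsection{Preliminaries}

Fix $n\in\mathbb N$, $\alpha\in(0,1)$, and $t_0<\vartheta$, and put $L=\vartheta-t_0$.
Vectors carry the Euclidean norm and matrices the operator norm; $\Id$ is the identity matrix, and $B(R)$ is the closed ball of radius $R$ about the origin.
With $k(s)=s^{\alpha-1}/\Gamma(\alpha)$, the fractional integral and the Caputo derivative are
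\[
(I^\alpha\varphi)(t)=\int_{t_0}^t k(t-\tau)\varphi(\tau)\rd\tau,
\qquad
\CD x=\frac{\mathrm d}{\mathrm dt}\,I^{1-\alpha}\big(x-x(t_0)\big).
\]
The class $\AC[t_0,t^*]$ consists of the functions $x=a+I^\alpha\varphi$ with $a\in\R^n$ and $\varphi\in L^\infty([t_0,t^*],\R^n)$; for $t^*=t_0$ it is just $\R^n$.
Such a function is continuous, because $k$ is locally integrable, and $x(t_0)=a$.
Moreover, $\CD x=\varphi$ almost everywhere, because Fubini's theorem and Euler's beta integral give $(I^{1-\alpha}I^\alpha\varphi)(t)=\int_{t_0}^t\varphi(\tau)\rd\tau$.

\subsection{Statement of the Problem}

Let $\USet\subset\R^r$ be nonempty and compact, let $\U$ be the set of measurable controls $u:[t_0,\vartheta)\to\USet$, and fix $R_x>0$.
For $x_0\in B(R_x)$ and $u\in\U$, the motion is the function $x\in\AC[t_0,\vartheta]$ such that
\begin{equation}\label{system}
\CD x(t)=A(t)x(t)+f(t,u(t))\quad\text{a.e.},\qquad x(t_0)=x_0.
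\end{equation}
The cost and its optimal value are
\begin{equation}\label{cost}
J(x_0,u)=\sigma(x(\vartheta))+\int_{t_0}^\vartheta\chi(t,u(t))\rd t,
\qquad \rho(x_0)=\inf_{u\in\U}J(x_0,u).
\end{equation}
Throughout the paper, we make the assumptions of \cite{G}:
\begin{description}
\item[(A.1)] $A:[t_0,\vartheta]\to\R^{n\times n}$ is measurable, and $M_A=\operatorname{ess\,sup}\|A\|<\infty$;
\item[(A.2)] $f:[t_0,\vartheta]\times\USet\to\R^n$ is continuous;
\item[(A.3)] $\sigma:\R^n\to\R$ is continuous;
\item[(A.4)] $\chi:[t_0,\vartheta]\times\USet\to\R$ is continuous.
\end{description}
In every problem below, a control is $\varepsilon$-optimal if its cost exceeds the infimum by at most $\varepsilon$, and optimal if this holds with $\varepsilon=0$.

\subsection{Fundamental Matrix and Motions}

Let $\Omega=\{(t,\tau):t_0\le\tau\le t\le\vartheta\}$.
The fundamental matrix of \cite{G,G2} is defined by the equation
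\begin{equation}\label{F}
F(t,\tau)=\frac{\Id}{\Gamma(\alpha)}+\frac{(t-\tau)^{1-\alpha}}{\Gamma(\alpha)}
\int_\tau^t\frac{A(\xi)F(\xi,\tau)}{(t-\xi)^{1-\alpha}(\xi-\tau)^{1-\alpha}}\rd\xi.
\end{equation}

\begin{lemma}\label{L:F}
Equation \eqref{F} has a solution $F$ that is continuous on $\Omega$.
For each fixed $\tau$, the function $F(\cdot,\tau)$ is its only continuous solution on $[\tau,\vartheta]$.
\end{lemma}

Put $Z(t,\tau)=(t-\tau)^{\alpha-1}F(t,\tau)$ for $t>\tau$.
The \emph{residual} of $x\in\AC[t_0,t^*]$ is the essentially bounded function $\Res x=\CD x-Ax$.
Restricting $x$ to a shorter interval $[t_0,t]$ restricts its residual to that interval.

\begin{lemma}\label{L:x}
Let $t^*\in[t_0,\vartheta]$, $a\in\R^n$, and $g\in L^\infty([t_0,t^*],\R^n)$.
Exactly one $x\in\AC[t_0,t^*]$ satisfies $x(t_0)=a$ and $\Res x=g$ a.e., namely
\begin{equation}\label{Duhamel}
x(t)=a+\int_{t_0}^tZ(t,\tau)\big(A(\tau)a+g(\tau)\big)\rd\tau.
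\end{equation}
\end{lemma}

In particular, the motion in \eqref{system} exists and is unique, and its restriction $x_t$ to $[t_0,t]$ depends only on $x_0$ and the values of $u$ before $t$.

\subsection{Positions and the Informational Image}

A position is a pair $(t,w)$ with $t\in[t_0,\vartheta]$, $w\in\AC[t_0,t]$, and $w(t_0)\in B(R_x)$.
Let $G$ be the set of positions.
The informational image of $(t,w)\in G$ is $\Image(t,w)=y(\vartheta)$, where $y\in\AC[t_0,\vartheta]$ is the extension of $w$ that satisfies $\CD y=Ay$ a.e.\ on $[t,\vartheta]$.
Define
\[
f_*(t,u)=Z(\vartheta,t)f(t,u)\quad(t<\vartheta),\qquad
\Phi=\Id+\int_{t_0}^\vartheta Z(\vartheta,\tau)A(\tau)\rd\tau.
\]

\begin{proposition}\label{P:image}
For every $(t,w)\in G$, the extension $y$ exists and is unique, and
\begin{equation}\label{image}
\Image(t,w)=\Phi w(t_0)+\int_{t_0}^tZ(\vartheta,\tau)(\Res w)(\tau)\rd\tau.
\end{equation}
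In particular, $\Image(t_0,x_0)=\Phi x_0$, and every motion of \eqref{system} satisfies
\begin{equation}\label{along}
\Image(t,x_t)=\Phi x_0+\int_{t_0}^tf_*(\tau,u(\tau))\rd\tau,\qquad t\in[t_0,\vartheta].
\end{equation}
\end{proposition}

\subsection{Auxiliary Optimal Control Problems}

For $\eta\in[0,L)$, put $\vartheta_\eta=\vartheta-\eta$.
The \emph{$\eta$-problem} is to steer the first-order system
\begin{equation}\label{aux}
\dot z(t)=f_*(t,u(t)),\qquad z(t_0)=z_0,
\end{equation}
so as to minimize $J_\eta(t_0,z_0,u)$, where
\[
J_\eta(t,z,u)=\sigma\Big(z+\int_t^{\vartheta_\eta}f_*(\tau,u(\tau))\rd\tau\Big)
+\int_t^{\vartheta_\eta}\chi(\tau,u(\tau))\rd\tau.
\]
Its optimal value is denoted by $\rho_\eta(z_0)$.
Since $J_\eta$ ignores the values of $u$ from $\vartheta_\eta$ on, we may use the same control set $\U$ for every $\eta$, extending controls on $[t_0,\vartheta_\eta)$ arbitrarily.
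The case $\eta=0$ is the singular auxiliary problem of \cite{G}, and the case $\eta>0$ is the problem with shifted terminal time.

Let $M_F=\max_t\|F(\vartheta,t)\|$, $M=M_F\max\|f\|$, and
\[
R_z=(1+M_FM_AL^\alpha/\alpha)R_x,\qquad R=R_z+ML^\alpha/\alpha.
\]
Then $\|f_*(t,u)\|\le M(\vartheta-t)^{\alpha-1}$, and $\Phi x_0\in B(R_z)$ for $x_0\in B(R_x)$.
Errors will be measured by
\[
\omega(\delta)=\max\big\{|\sigma(y)-\sigma(y')|:\ y,y'\in B(R),\ \|y-y'\|\le2M\delta^\alpha/\alpha\big\}
+2\delta\max|\chi|.
\]
This function is nondecreasing, $\omega(0)=0$, and $\omega(\delta)\to0$ as $\delta\to0$.

\begin{lemma}\label{L:omega}
Let $z_0\in B(R_z)$, $\eta\in[0,L)$, and $u,v\in\U$. Then:
\begin{description}
\item[i)] $|J_0(t_0,z_0,u)-J_\eta(t_0,z_0,u)|\le\omega(\eta)$;
\item[ii)] $|J_\eta(t_0,z_0,u)-J_\eta(t_0,z_0,v)|\le\omega(\delta)$ if $u=v$ outside an interval of length at most $\delta$.
\end{description}
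\end{lemma}

\begin{theorem}\label{T:open}
Assume {\rm(A.1)--(A.4)}. Let $x_0\in B(R_x)$ and $z_0=\Image(t_0,x_0)$.
\begin{description}
\item[i)] The problem \eqref{system}, \eqref{cost} and the $0$-problem have the same optimal controls, and $\rho(x_0)=\rho_0(z_0)$.
\item[ii)] For every $\eta\in[0,L)$, we have $|\rho(x_0)-\rho_\eta(z_0)|\le\omega(\eta)$.
Every $u\in\U$ that is $\varepsilon^*$-optimal in the $\eta$-problem is $(\varepsilon^*+2\omega(\eta))$-optimal in the problem \eqref{system}, \eqref{cost}.
\end{description}
\end{theorem}

Part~i) is \cite[Theorem~2.1]{G}.
Part~ii) gives \cite[Theorem~2.2]{G}: for $\varepsilon>0$, take $\varepsilon^*=\varepsilon/2$ and any $\eta^*\in(0,L)$ with $\omega(\eta^*)\le\varepsilon/4$.
Both errors are then at most $\varepsilon$ for all $\eta\le\eta^*$ and all $x_0\in B(R_x)$, whatever the control does after $\vartheta_\eta$.

\section{Optimal Feedback Controls}\label{S:feedback}

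\subsection{Positional Control Strategies}

We keep the definitions of \cite{G}.
A strategy in the original problem is any map $U:G\times(0,L)\to\USet$.
Given $x_0$, a parameter $\eta\in(0,L)$, and a partition $\Delta$ of $[t_0,\vartheta]$ with nodes $\tau_1<\dots<\tau_{m+1}$, it generates a control step by step:
\[
u(t)=U(\tau_j,x_{\tau_j},\eta),\qquad t\in[\tau_j,\tau_{j+1}).
\]
Write $\diam\Delta$ for the length of the longest step.
The strategy is \emph{optimal} if for each $\varepsilon>0$ there is $\eta^\circ\in(0,L)$, and for each $\eta\in(0,\eta^\circ]$ there is $\delta^\circ>0$, such that the generated control is $\varepsilon$-optimal whenever $x_0\in B(R_x)$ and $\diam\Delta\le\delta^\circ$.

A strategy in the $\eta$-problem is any map $P:[t_0,\vartheta_\eta)\times\R^n\times(0,L)\to\USet$.
Given $z_0$, a parameter $\varkappa\in(0,L)$, and a partition $\Delta$ of $[t_0,\vartheta_\eta]$, it generates a control in \eqref{aux} by the rule
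\begin{equation}\label{rule}
u(t)=P(\tau_j,z(\tau_j),\varkappa),\qquad t\in[\tau_j,\tau_{j+1}).
\end{equation}
It is \emph{optimal} if for each $\varepsilon>0$ there is $\varkappa_\eta(\varepsilon)\in(0,L)$, and for each $\varkappa\in(0,\varkappa_\eta(\varepsilon)]$ there is $\delta_\eta(\varepsilon,\varkappa)>0$, such that this control is $\varepsilon$-optimal whenever $z_0\in B(R_z)$ and $\diam\Delta\le\delta_\eta(\varepsilon,\varkappa)$.

\subsection{Switching Strategies in the Auxiliary Problems}

Fix $\eta\in[0,L)$.
A step control is an element of $\U$ that is constant on each interval $[s_i,s_{i+1})$ of some finite partition.
Let $\V$ be a family of step controls whose jumps all lie in one finite set of $N$ points, and suppose that $J_\eta(t,z,\cdot)$ attains its minimum over $\V$ for every $(t,z)\in[t_0,\vartheta_\eta)\times\R^n$.
Any nonempty finite family of step controls has these properties.
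Select a minimizer $v^{t,z}\in\V$ for each $(t,z)$, and put
\begin{equation}\label{switch}
P^\V(t,z)=v^{t,z}(t).
\end{equation}

\begin{lemma}\label{L:switch}
Let $z_0\in B(R_z)$, and let $\Delta$ be any partition of $[t_0,\vartheta_\eta]$.
The control $u$ generated by \eqref{rule} with $P=P^\V$ satisfies
\[
J_\eta(t_0,z_0,u)\le\min_{v\in\V}J_\eta(t_0,z_0,v)+N\omega(\diam\Delta).
\]
\end{lemma}

\begin{lemma}\label{L:net}
For every $\varkappa>0$, there is a finite family $\V(\varkappa)$ of step controls such that
\[
\min_{v\in\V(\varkappa)}J_\eta(t_0,z_0,v)\le\rho_\eta(z_0)+\varkappa
\qquad\text{for all }z_0\in B(R_z).
\]
\end{lemma}

\begin{theorem}\label{T:feedback}
Assume {\rm(A.1)--(A.4)}, and fix $\bar u\in\USet$.
\begin{description}
\item[i)] For every $\eta\in[0,L)$, the strategy $(t,z,\varkappa)\mapsto P^{\V(\varkappa)}(t,z)$ is optimal in the $\eta$-problem.
\item[ii)] For each $\eta\in(0,L)$, let $P_\eta^\circ$ be any optimal strategy in the $\eta$-problem, with associated function $\varkappa_\eta(\cdot)$.
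Then the strategy
\[
U^*(t,w,\eta)=
\begin{cases}
P^\circ_\eta\big(t,\Image(t,w),\varkappa_\eta(\eta)\big),&t<\vartheta_\eta,\\
\bar u,&t\ge\vartheta_\eta,
\end{cases}
\]
is optimal in the problem \eqref{system}, \eqref{cost}.
\item[iii)] Let $P_0^\circ$ be any optimal strategy in the $0$-problem.
Then the strategy equal to $P^\circ_0(t,\Image(t,w),\eta)$ for $t<\vartheta$, and to $\bar u$ for $t=\vartheta$, is also optimal in the problem \eqref{system}, \eqref{cost}.
\end{description}
\end{theorem}

Part~ii) is \cite[Theorem~3.1]{G}.
For $\eta>0$, part~i) supplies the existence statement that \cite{G} takes from \cite{KK}.
Part~iii), with part~i) for $\eta=0$, shows that the shift of the terminal time can be omitted.
The family $\V(\varkappa)$ may be large, and we make no claim about computational cost.

\begin{remark}
Suppose that $\sigma(x)=\mu(K(x-c))$ for a matrix $K$, a vector $c$, and a continuous function $\mu$.
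From Lemma~\ref{L:omega} on, the proofs use only \eqref{along}, the identity $\Image(\vartheta,x)=x(\vartheta)$, the bounds on $z_0$ and $f_*$, and the continuity of $f_*$, $\sigma$, and $\chi$.
They therefore remain valid when $\Image$, $f_*$, $\sigma$, $M$, and $R_z$ are replaced by $K(\Image-c)$, $Kf_*$, $\mu$, $\|K\|M$, and $\|K\|(R_z+\|c\|)$.
This gives the lower-dimensional versions in \cite[Remarks~2.1 and~3.1]{G}.
\end{remark}

\begin{example}
Consider $\CD x_1=x_2$, $\CD x_2=u$, $|u|\le1$, with the cost $(x_1(\vartheta)-c)^2$.
In \cite[Example~3.1]{G}, this problem is treated by solving a Hamilton--Jacobi--Bellman equation for each $\eta>0$.
Here $A^2=0$, so $Z(t,\tau)=k(t-\tau)\operatorname{Id}_2+(t-\tau)^{2\alpha-1}A/\Gamma(2\alpha)$.
Take $\eta=0$, and let $\V$ consist of all constant controls $v\in[-1,1]$, so that $N=0$.
Then
\[
J_0(t,z,v)=(z_1+v\psi(t)-c)^2,\qquad \psi(t)=(\vartheta-t)^{2\alpha}/\Gamma(2\alpha+1).
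\]
No admissible control moves $z_1$ by more than $\psi(t)$ on $[t,\vartheta]$, so the minimum over $\V$ is the optimal value.
By Lemma~\ref{L:switch}, identity \eqref{along}, and Theorem~\ref{T:open}, the feedback
\[
U(t,w)=\max\Big\{-1,\ \min\Big\{1,\ \frac{c-\Image_1(t,w)}{\psi(t)}\Big\}\Big\},\qquad t<\vartheta,
\]
generates an exactly optimal control on every partition.
Here $\Image_1$ is the first coordinate of $\Image$.
\end{example}

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{L:F}]
The substitution $\xi=\tau+s(t-\tau)$ turns \eqref{F} into $F=\Id/\Gamma(\alpha)+T_AF$, where
\[
(T_AH)(t,\tau)=(t-\tau)^\alpha\int_0^1b(s)A(\xi)H(\xi,\tau)\rd s,
\qquad b(s)=\frac{(s(1-s))^{\alpha-1}}{\Gamma(\alpha)}.
\]
Fix a finite $q>1/\alpha$ with conjugate exponent $q'$.
Then $(1-\alpha)q'<1$, so $b\in L^{q'}(0,1)$.
With $C=L^{\alpha-1/q}\|b\|_{L^{q'}}$, H\"older's inequality gives
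\begin{equation}\label{Holder}
\|(T_AH)(t,\tau)\|\le C\Big(\int_\tau^t\|A(\xi)H(\xi,\tau)\|^q\rd\xi\Big)^{1/q}
\end{equation}
for every bounded measurable $A$ and every continuous $H$.

Choose continuous $A_i\to A$ in $L^q$.
For $H\in C(\Omega,\R^{n\times n})$, each $T_{A_i}H$ is continuous on $\Omega$ by dominated convergence, and $T_{A_i}H\to T_AH$ uniformly by \eqref{Holder} applied to $A_i-A$.
Hence $T_A$ maps $C(\Omega,\R^{n\times n})$ into itself.
In the norm $\|H\|_\lambda=\max_\Omega e^{-\lambda t}\|H(t,\tau)\|$, $\lambda>0$, the same inequality gives
\[
\|T_AH\|_\lambda\le CM_A(q\lambda)^{-1/q}\|H\|_\lambda.
\]
For large $\lambda$, the operator $T_A$ is thus a contraction, which yields $F$.
The last estimate also holds with $\tau$ frozen, for continuous matrix or vector functions of $t$ on any interval $[\tau,t^*]$.
So, for fixed $\tau$, the equation $H=T_AH$ has only the zero solution among such functions, and uniqueness follows.
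\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:x}]
Dividing \eqref{F} by $(t-\tau)^{1-\alpha}$, we obtain
\[
Z(t,\tau)=k(t-\tau)\Id+\int_\tau^tk(t-\xi)A(\xi)Z(\xi,\tau)\rd\xi.
\]
Multiply on the right by $h(\tau)=A(\tau)a+g(\tau)$ and integrate over $\tau\in[t_0,t]$.
Fubini's theorem applies, since the double integrand is bounded by a multiple of $k(t-\xi)k(\xi-\tau)$.
It shows that the bounded measurable function $x$ defined by \eqref{Duhamel} satisfies
\[
x-a=I^\alpha\big(h+A(x-a)\big)=I^\alpha(Ax+g).
\]
Thus $x\in\AC[t_0,t^*]$, $x(t_0)=a$, and $\Res x=g$.
The difference $d$ of two solutions is continuous and satisfies $d=I^\alpha(Ad)$.
Then $H(t)=(t-t_0)^{1-\alpha}d(t)$ solves $H=T_AH$ with $\tau=t_0$, and so $d=0$ by the preceding proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:image}]
By the uniqueness in Lemma~\ref{L:x} on $[t_0,t]$, a function $y\in\AC[t_0,\vartheta]$ extends $w$ if and only if $y(t_0)=w(t_0)$ and $\Res y=\Res w$ a.e.\ on $[t_0,t]$.
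The required $y$ is therefore the unique function with initial value $w(t_0)$ whose residual is $\Res w$ extended by zero.
Formula \eqref{Duhamel} at time $\vartheta$ is then \eqref{image}.
The residual of a motion is $f(\cdot,u(\cdot))$, which gives \eqref{along}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:omega}]
For any control $u$ and any interval $[s-\delta,s]\subset[t_0,\vartheta]$,
\[
\int_{s-\delta}^s\|f_*(t,u(t))\|\rd t\le M\int_{s-\delta}^s(s-t)^{\alpha-1}\rd t=M\delta^\alpha/\alpha.
\]
In particular, the motions of \eqref{aux} with $z_0\in B(R_z)$ stay in $B(R)$.
In each of the two comparisons, the integrals differ only through one interval of length at most $\delta$, where $\delta=\eta$ in~i).
Hence the arguments of $\sigma$ differ by at most $2M\delta^\alpha/\alpha$, and the integral costs by at most $2\delta\max|\chi|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:open}]
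By definition, $\Image(\vartheta,x)=x(\vartheta)$, so \eqref{along} gives $J(x_0,u)=J_0(t_0,z_0,u)$ for all $u\in\U$.
This proves~i).
By Lemma~\ref{L:omega}, the bounded functions $J(x_0,\cdot)$ and $J_\eta(t_0,z_0,\cdot)$ on $\U$ differ by at most $\omega(\eta)$.
So do their infima, and
\[
J(x_0,u)-\rho(x_0)\le J_\eta(t_0,z_0,u)-\rho_\eta(z_0)+2\omega(\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:switch}]
Let $z(\cdot)$ be the motion of \eqref{aux} under $u$.
For $v\in\V$, let $v^{[j]}$ be the control equal to $u$ before $\tau_j$ and to $v$ from $\tau_j$ on.
Put
\[
c_j=\min_{v\in\V}J_\eta(t_0,z_0,v^{[j]})
=\int_{t_0}^{\tau_j}\chi(t,u(t))\rd t+\min_{v\in\V}J_\eta(\tau_j,z(\tau_j),v).
\]
Then $c_1=\min_{v\in\V}J_\eta(t_0,z_0,v)$ and $c_{m+1}=J_\eta(t_0,z_0,u)$.
For $j\le m$, let $v$ be the minimizer selected in \eqref{switch} at $(\tau_j,z(\tau_j))$.
Then
\[
c_{j+1}-c_j\le J_\eta(t_0,z_0,v^{[j+1]})-J_\eta(t_0,z_0,v^{[j]}).
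\]
The two controls on the right can differ only on $[\tau_j,\tau_{j+1})$, where they equal $v(\tau_j)$ and $v(t)$, respectively.
They coincide unless $(\tau_j,\tau_{j+1})$ contains one of the $N$ jump points.
This happens for at most $N$ indices $j$, and for each of them the right-hand side is at most $\omega(\diam\Delta)$ by Lemma~\ref{L:omega}.
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:net}]
Every $u\in\U$ is an a.e.\ limit of step controls.
Indeed, approximate $u$ in $L^1$ by $\R^r$-valued step functions, move each value to a nearest point of $\USet$, which at most doubles the error, and pass to a subsequence.
By dominated convergence, the vectors
\[
\Lambda(u)=\int_{t_0}^{\vartheta_\eta}\big(f_*(t,u(t)),\chi(t,u(t))\big)\rd t\in\R^{n+1}
\]
that come from step controls are dense in the bounded set $\Lambda(\U)$.
For any $\gamma>0$, there is thus a finite family $\V$ of step controls such that each $u\in\U$ has some $v\in\V$ with $\|\Lambda(u)-\Lambda(v)\|\le\gamma$.
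Since $\sigma$ is uniformly continuous on $B(R)$, we can choose $\gamma$ so that this inequality implies $J_\eta(t_0,z_0,v)\le J_\eta(t_0,z_0,u)+\varkappa$ for all $z_0\in B(R_z)$.
Now take the infimum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:feedback}]
i) Let $N$ be the total number of jump points in $\V(\varkappa)$.
By Lemmas~\ref{L:switch} and~\ref{L:net}, the generated control is $(\varkappa+N\omega(\diam\Delta))$-optimal for every $z_0\in B(R_z)$.
Take $\varkappa_\eta(\varepsilon)=\min\{\varepsilon,L\}/2$ and any $\delta_\eta(\varepsilon,\varkappa)>0$ with $N\omega(\delta_\eta(\varepsilon,\varkappa))\le\varepsilon/2$.

ii) Choose $\eta^\circ\in(0,L)$ with $\eta^\circ+2\omega(\eta^\circ)\le\varepsilon$.
For $\eta\in(0,\eta^\circ]$, put $\delta^\circ=\delta_\eta(\eta,\varkappa_\eta(\eta))$.
Let $U^*$ generate $u$ and $x$ from $x_0\in B(R_x)$ on a partition $\Delta$ with $\diam\Delta\le\delta^\circ$.
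By \eqref{along}, $z(t)=\Image(t,x_t)$ is the motion of \eqref{aux} under $u$, and $z_0=\Phi x_0\in B(R_z)$.
Therefore $u$ obeys \eqref{rule} with $P=P_\eta^\circ$ and $\varkappa=\varkappa_\eta(\eta)$ on the partition $(\Delta\cap[t_0,\vartheta_\eta))\cup\{\vartheta_\eta\}$, whose diameter is at most $\delta^\circ$.
So $u$ is $\eta$-optimal in the $\eta$-problem.
By Theorem~\ref{T:open}, it is $(\eta+2\omega(\eta))$-optimal, and hence $\varepsilon$-optimal, in the original problem.

iii) Take $\eta^\circ=\varkappa_0(\varepsilon)$ and $\delta^\circ=\delta_0(\varepsilon,\eta)$.
As in~ii), the generated control obeys \eqref{rule}, now with $P=P_0^\circ$ and $\varkappa=\eta$ on $\Delta$ itself.
It is therefore $\varepsilon$-optimal in the $0$-problem, and by Theorem~\ref{T:open} in the original one.
\end{proof}

\end{document}
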